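# How many tangent planes fit a quadratic saddle? A fractional logarithmic law and an application to optical flow segmentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Amaldi and Mattavelli estimate piecewise linear models by partitioning a linear system, with tolerance ε, into few consistent subsystems. The subsystems need not correspond to contiguous regions, and their solutions need not be local linearizations of the data. We ask how many subsystems are needed if the first freedom is kept and the second is removed, so that every submodel is a tangent plane. For a quadratic saddle on the unit square, the answer is $\varepsilon^{-1}(\log 1/\varepsilon)^{-\gamma+o(1)}$, where γ is an absolute constant with $1/2\le\gamma<0.998$. Thus neither the order $\varepsilon^{-1}$ given by triangulations nor the lower bound given by area is sharp. The upper bound extends to all $C^3$ functions with nonpositive Hessian determinant. Both bounds hold for the optical flow of a rigidly moving plane, provided that this flow is not affine. We characterize γ by a blocking problem in butterfly networks, but do not determine its value.

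## 1 Introduction

In the MIN PCS approach of Amaldi and Mattavelli [1], each data point contributes a linear equation in the parameters of a submodel. The equations are then split into as few groups as possible, each solvable within a tolerance ε. Points that are far apart in the image may share a submodel.

Besides grouping the data, the submodels are meant to estimate quantities such as a surface slope or a velocity gradient. Consistency alone does not ensure this. A plane that cuts across a curved surface is consistent with all the points near the cut, although its slope may be wrong at each of them. It is therefore natural to require every submodel to be the true linearization of the data somewhere. Does nonlocal grouping still help under this requirement, and what does the requirement cost? We have not found these questions in the literature.

The standard test case is the saddle $f(x,y)=xy$. Work on its piecewise linear approximation [2, 3, 4] optimizes the constant in a bound of order $\varepsilon^{-1}$. Lattice coverings and the ε-net theorem give the same order [5, 6], whereas comparing areas gives a lower bound of order $\varepsilon^{-1}/\log(1/\varepsilon)$. We improve both bounds by a power of the logarithm, and prove that the correct power exists.

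Section 2 formulates the problem and relates it to maximum consistent subsystems. Section 3 states the results, and Section 4 derives them from a problem on networks. Section 5 compares them with other approaches, and Section 6 treats optical flow. Section 7 lists what remains open. The longer proofs are in the Appendix.

## 2 Tangent submodels and the MIN TPCS problem

Let $f$ be a $C^1$ function on $\Omega=[0,1]^2$. Each point $(x,y)\in\Omega$ gives a pair of inequalities in the unknowns $w_1,w_2,w_3$:

$$|w_1+w_2x+w_3y-f(x,y)|\le\varepsilon. \tag{1}$$

> MIN TPCS: Partition the pairs (1) into as few subsystems as possible, each satisfied by the Tangent plane of $f$ at some point of Ω.

We denote the optimum by $\tau(f,\varepsilon)$ and write $L=\log_2(1/\varepsilon)$. Asymptotic statements refer to $\varepsilon\to0$ with $f$ fixed. Using all points of Ω is only a convenience. Since the residuals of tangent planes are uniformly Lipschitz, the optimum on a pixel grid of spacing at most ε lies between $\tau(f,C\varepsilon)$ and $\tau(f,\varepsilon)$, with $C$ depending on $f$.

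For $f=xy$, the tangent plane at $(a,b)$ satisfies (1) exactly on the *cross*

$$|x-a|\,|y-b|\le\varepsilon. \tag{2}$$

Hence $M(\varepsilon):=\tau(xy,\varepsilon)$ is the least number of crosses covering Ω. By scaling, an axis-parallel rectangle of area $S$ needs $M(\varepsilon/S)$ crosses. Centers outside the rectangle do not help, because moving a center to the nearest point of the rectangle increases neither factor in (2).

The problem also bears on the maximum consistent subsystems from which the greedy algorithm of [1] starts. Measure a subsystem by its area. For $f=xy$, every plane has a residual of the form $(x-a)(y-b)-c$.

- If $(a,b)\notin[-1,2]^2$, its subsystem has area at most $2\varepsilon$.
- If $(a,b)\in[-1,2]^2$ and $|c|\ge2\varepsilon$, the subsystem lies in $|c|/4\le|x-a|\le2$ and has vertical thickness at most $2\varepsilon/|x-a|$. If nonempty, it has area at most $4\varepsilon\ln(8/|c|)$.
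- The tangent plane at the middle of Ω has a subsystem of area $4\varepsilon\,(1+\ln\frac1{4\varepsilon})$.

So a subsystem whose area is within $O(\varepsilon)$ of the maximum has $c=O(\varepsilon)$, and lies in a cross of tolerance $O(\varepsilon)$. Our lower bound therefore applies to every partition whose parts extend to such nearly maximum subsystems.

## 3 The number of tangent submodels

**Theorem 1** *There is an absolute constant γ, with $1/2\le\gamma<0.998$, such that every quadratic polynomial $f$ with negative Hessian determinant satisfies*

$$\tau(f,\varepsilon)=\varepsilon^{-1}L^{-\gamma+o(1)}.$$

A cross covers an area $\Theta(\varepsilon L)$ of Ω. The inequality $\gamma>0$ says that its long thin arms can be put to use. The inequality $\gamma<1$ says that they cannot be used without heavy overlap: in any cover of Ω, the average point lies in at least $L^{1-\gamma-o(1)}$ crosses.

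The saving is not peculiar to quadratic data.

**Theorem 2** *If $f\in C^3(\Omega)$ has nonpositive Hessian determinant everywhere, then $\tau(f,\varepsilon)\le\varepsilon^{-1}L^{-\gamma+o(1)}$, with the same γ. Moreover, $\tau(f,\varepsilon)=O(\varepsilon^{-1}L^{-1/2})$.*

A curvature assumption is needed. For $x^2+y^2$, the tangent subsystems are discs of area $\pi\varepsilon$, and there is no saving. Theorem 1 is derived in the next section, and Theorem 2 is proved in the Appendix.

## 4 Blocking a butterfly network

Let $q\ge2$ be a power of two. A *path* is a pair $(x,y)$ of words of length $k$ over $\{0,\dots,q-1\}$. Its *node of level $t$*, for $0\le t\le k$, is the word

$$(y_1,\dots,y_t,x_{t+1},\dots,x_k).$$

These are the input-output paths of the $q$-ary butterfly network. Two paths *meet* if they have the same node at some level. A set $P$ of paths is *blocking* if every path meets a member of $P$. Let $\varphi_q(k)$ be the minimum of $|P|/q^k$ over blocking sets. A path meets at most $(k+1)q^k$ paths, so $\varphi_q(k)\ge1/(k+1)$.

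For $q=2$, associate a path with the point having binary coordinates $(0.x_k\dots x_1,\ 0.y_1\dots y_k)$. If two paths meet at level $t$, their abscissas share $k-t$ leading digits and their ordinates share $t$. The product of the two coordinate differences is then at most $2^{-k}$, whatever further digits are appended. Therefore

$$M(2^{-k})\le2^k\varphi_2(k). \tag{3}$$

Also $\varphi_2(k+1)\le\varphi_2(k)$: in each member of a blocking set, append a digit to $x$ in both ways and append 0 to $y$.

### 4.1 An explicit blocking set

**Lemma 3** *For even $k$, $\varphi_2(k)\le2^{1-k}\binom{k}{k/2}$. Hence $\varphi_2(k)=O(k^{-1/2})$.*

*Proof.* Take the paths $(w,w)$ and $(w,\bar w)$, where $w$ has exactly $k/2$ ones and $\bar w$ is its complement.

Consider any path $(x,y)$. Suppose first that one of $x,y$ has at most $k/2$ ones and the other at least $k/2$. The nodes lead from $x$ to $y$, and the number of ones changes by at most one per level. Some node $w$ therefore has exactly $k/2$ ones, and there the path meets $(w,w)$. Otherwise the same argument applies to $(x,\bar y)$, and $(x,y)$ meets some $(w,\bar w)$. ∎

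The corresponding points of tangency are the balanced points of the van der Corput–Hammersley set and their mirror images. The intermediate value argument resembles the one behind Knuth's balanced codes [7].

### 4.2 The blocking exponent

Blocking sets can be composed without loss.

**Lemma 4** *If $q=2^m$, then $\varphi_2\big((k+1)T+km\big)\le\varphi_q(k)\,\varphi_2(T)$ for all $k\ge1$ and $T\ge0$.*

Define

$$\gamma=\sup_{q,\ k\ge1}\ \frac{\log(1/\varphi_q(k))}{\log(k+1)}. \tag{4}$$

Fix $q=2^m$ and $k$. Starting from $\varphi_2(0)=1$, Lemma 4 gives $\varphi_2(T_r)\le\varphi_q(k)^r$ for $T_r=m((k+1)^r-1)$. By monotonicity, the lower limit of $\log(1/\varphi_2(T))/\log T$ is at least each quotient in (4). Its upper limit is at most γ by definition. Thus

$$\varphi_2(T)=T^{-\gamma+o(1)}, \tag{5}$$

and $\gamma\ge1/2$ by Lemma 3. The next lemma shows that $\gamma<0.998$.

**Lemma 5** *For all $q$ and all $k\ge1$, $\varphi_q(k)\ge\frac18k^{-0.9976}$.*

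Its proof splits the levels into four quarters and shows that the blocking paths cannot be fully efficient in all four. If they nearly were, the second and third quarters would need almost disjoint sets of blocking paths. A fixed fraction is thus lost at every scale.

### 4.3 From crosses back to paths

The converse of (3) is not immediate, since nearby numbers may have different leading digits. We overcome this by writing numbers in base two with a large, redundant set of digits.

**Lemma 6** *For every large $k$ there is a $q$ such that*

$$\varphi_q(k)\le2^{O((\log k)^{2/3})}\,2^{-k}M(2^{-k})+2k^{-2}.$$

*Proof of Theorem 1.* By (4), $\varphi_q(k)\ge(k+1)^{-\gamma}$ for every $q$. Lemma 6 then gives $M(2^{-k})\ge2^kk^{-\gamma-o(1)}$, while (3) and (5) give the matching upper bound. Since $M$ is monotone,

$$M(\varepsilon)=\varepsilon^{-1}L^{-\gamma+o(1)}. \tag{6}$$

For $f$ as in the theorem, a linear change of coordinates turns the quadratic part into $xy$. The image of Ω contains an axis-parallel square, so (6) gives the lower bound. The upper bound is a case of Theorem 2, whose proof uses only (3), (6) and Lemma 3. ∎

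## 5 Comparison with some alternative approaches

### 5.1 Triangulations and lattices

Pottmann et al. [2] determined the best interpolating triangulations of a quadratic saddle. Atariah, Rote and Wintraecken [3] lowered the constant by dropping interpolation, and Burlacu, Hager and Hildebrand [4] also allow discontinuities. All these approximations have order $\varepsilon^{-1}$ pieces per unit area. Theorem 1 gives a smaller order, even with tangent planes only, because the pieces may have any shape.

A lattice of points of tangency cannot achieve such a saving on the whole plane. Davenport [5] proved that, for a planar lattice with no nonzero point on the axes, some point $(x,y)$ satisfies $|x-a||y-b|\ge c\Delta$ for all lattice points $(a,b)$. Here Δ is the determinant and $c>0$ is absolute. A covering by crosses centered on such a lattice thus has density at least $c/\varepsilon$. Repeating our cover in every unit square gives density $O(\varepsilon^{-1}L^{-1/2})$.

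### 5.2 Random sampling

A binary path of length $k$ meets exactly $(1+k/2)2^k$ paths: $2^k$ at level 0, and $2^{k-1}$ new ones at each later level. Hence $n$ random paths leave an expected fraction of at most

$$\exp(-nk2^{-k-1}) \tag{7}$$

unblocked. It follows that $O(\varepsilon^{-1}L^{-1})$ tangent planes fit 99% of the saddle $xy$. By Theorem 1, the last percent is more expensive by a power of $L$. Discarding a small part of the data can therefore change the order of the optimum.

For a complete cover, the ε-net theorem [6] gives only $O(\varepsilon^{-1})$. Superlinear lower bounds for geometric nets are known, notably those of Pach and Tardos [8] for range spaces defined by rectangles. Our lower bound is of that kind, but concerns the uniform measure and, for each ε, the translates of a single set. Coverings by translates of general sets are studied in [9].

### 5.3 Unrestricted submodels

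To measure the cost of tangency we need an upper bound for MIN PCS itself. A rough one suffices. It adapts the exhaustion used in Bohr's classical construction in differentiation theory (see [10]).

**Proposition 7** *For $f=xy$, system (1) can be partitioned into $O(\varepsilon^{-1}L^{-1}\log L)$ consistent subsystems.*

For this saddle and small ε, requiring tangent planes therefore multiplies the optimum by at least $L^{0.002}$. The same holds if each part must extend to a subsystem whose area is within $O(\varepsilon)$ of the maximum.

## 6 An application to 2-D motion analysis

In [1], an optical flow $V:\Omega\to\mathbf R^2$ is segmented into affine motions, with tolerance ε in both components. Let $\tau(V,\varepsilon)$ be the least number of segments when each motion must be a linearization $V(z_0)+DV(z_0)(z-z_0)$ with $z_0\in\Omega$.

Under perspective projection, the flow of a rigidly moving plane has the form

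$$V(z)=\text{(affine map)}+\lambda(z)\,z, \tag{8}$$

where λ is a linear form [11]. A panning camera, for instance, produces a multiple of $(1+x^2,\ xy)$.

**Theorem 8** *If $\lambda\ne0$ in (8), then $\tau(V,\varepsilon)=\varepsilon^{-1}L^{-\gamma+o(1)}$.*

*Proof.* The residual of the linearization at $z_0$ is $\lambda(z-z_0)(z-z_0)$. Rotate the coordinates so that λ is a multiple of the first one, and write $z-z_0=(X,Y)$. Up to constant factors, the residual has size $\max(X^2,|XY|)$. The lower bound follows from (6), applied to a square inside Ω.

For the upper bound, tile the plane by rectangles of width $c\sqrt\varepsilon$ and height $\varepsilon^{1/4}$, with $c>0$ small. Within one rectangle the condition on $X^2$ holds automatically. A rectangle contained in Ω thus needs at most $M(\Theta(\varepsilon^{1/4}))$ linearizations, and there are $O(\varepsilon^{-3/4})$ such rectangles. Those meeting the boundary have total area $O(\varepsilon^{1/4})$. Covering them by squares of side $c\sqrt\varepsilon$ costs $O(\varepsilon^{-3/4})$ further linearizations. Now apply (6). ∎

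## 7 Concluding remarks

For quadratic saddles and non-affine planar flows, nonlocal grouping reduces the number of tangent submodels by a fractional power of $\log(1/\varepsilon)$. The power is the blocking exponent of butterfly networks. The gain is asymptotic, and we claim no improvement at practical tolerances.

The value of γ remains open. By (4), a single blocking set with fewer than $q^k/\sqrt{k+1}$ paths would prove $\gamma>1/2$. We have not extended the lower bound to non-quadratic saddles, whose crosses may have curved arms. Nor do our results determine the behavior of the greedy algorithm of [1], whose later subsystems are maximum only among the remaining equations.

## Appendix

### Proof of Lemma 4

Let $P$ be a blocking set of $q$-ary paths of length $k$, and $C$ one of binary paths of length $T$. Write $\alpha^*$ for the reversal of a word α, and ⊕ for digitwise addition modulo 2. The set $C^*=\{(\beta^*,\alpha^*):(\alpha,\beta)\in C\}$ is blocking, by reversing the order of the levels. All translates of $C$ and $C^*$ under ⊕ are blocking too.

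Split binary words of length $(k+1)T+km$ as

$$(\xi_0,x_1,\xi_1,\dots,x_k,\xi_k),\qquad(\eta_0,y_1,\eta_1,\dots,y_k,\eta_k).$$

Here $\xi_s,\eta_s$ have $T$ bits, while $x_s,y_s$ have $m$ bits and are read as $q$-ary digits. Put $\eta_{-1}=\xi_{k+1}=0$.

For $(\alpha,\beta)\in C$, let $(\alpha_s,\beta_s)$ be $(\alpha,\beta)$ when $s$ is even and $(\beta^*,\alpha^*)$ when $s$ is odd. Select all paths for which $(x,y)\in P$ and, for some $(\alpha,\beta)\in C$,

$$\xi_s=\alpha_s\oplus\eta_{s-1}^*,\qquad\eta_s=\beta_s\oplus\xi_{s+1}^*\qquad(0\le s\le k). \tag{9}$$

Since $\alpha_{s+1}=\beta_s^*$, the two equations linking $\eta_s$ and $\xi_{s+1}$ are equivalent. Thus (9) has $2^{kT}$ solutions for each $(\alpha,\beta)$. At most $|P||C|2^{kT}$ paths are selected, which is the required number.

Given a target path, choose a member of $P$ that meets its $q$-ary part, say at level $s$. For each $(\alpha,\beta)\in C$, system (9) has a solution in which $\eta_0,\dots,\eta_{s-1}$ and $\xi_{s+1},\dots,\xi_k$ equal those of the target. As $(\alpha,\beta)$ varies, $(\xi_s,\eta_s)$ runs through a translate of $C$ or $C^*$. One of these pairs meets the corresponding pair of the target, say at level $t$. The selected path then meets the target at level $s(T+m)+t$. ∎

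### Proof of Lemma 5

Fix a blocking set $P$. For $i\le j$, an *$(i,j)$-box* is a set of paths obtained by fixing $y_1,\dots,y_i$ and $x_{j+1},\dots,x_k$. We identify a node of level $t$ with the $(t,t)$-box of paths through it, and write $N_t(c)$ for the node of the path $c$. A path is *hit at level $t$* if it meets a member of $P$ there.

Call a finite measure π on paths *admissible for $[i,j]$* if:

- on each $(i,j)$-box it is the product of a measure in $x$ and a measure in $y$;
- every path in its support is hit at some level in $[i,j]$.

Write $|\pi|$ for its total mass. Let $F(n)$ be the least nonnegative number such that

$$|\pi|\le F(n)\sum_{c\in P}\ \max_{i\le t\le j}\pi(N_t(c)) \tag{10}$$

whenever $j-i\le n$ and π is admissible for $[i,j]$. The union bound gives $F(n)\le n+1$. We shall prove

$$F(4n)\le4\cdot\tfrac{294}{295}\,F(n). \tag{11}$$

As $\log_4(4\cdot294/295)<0.9976$, this yields $F(k)\le8k^{0.9976}$. The lemma follows by applying (10) to the uniform probability measure.

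Let π be an admissible probability measure for $[t_0,t_4]$, where $t_0\le\dots\le t_4$ and $t_r-t_{r-1}\le n$. Put

$$m_c=\max_{t_0\le t\le t_4}\pi(N_t(c)),\qquad S=F(n)\sum_{c\in P}m_c,\qquad\sigma=4S-1.$$

To obtain (11), it suffices to show that $\sigma\ge1/294$.

*Step 1: four quarters.* Call a node of level $t$ *dead* if every path in it that belongs to the support of π is hit in $[t_0,t]$. For $r=1,2,3$, let $D_r$ be the union of the dead nodes of level $t_r$. Let $D_0$ be empty and let $D_4$ contain all paths; note that all nodes of level $t_4$ are dead. The four sets $E_r=D_r\setminus D_{r-1}$ cover all paths.

We claim that a path $(x,y)\in E_r$ in the support is hit in $[t_{r-1},t_r]$. This is clear for $r=1$. For $r>1$, its node of level $t_{r-1}$ contains a path $(x',y')$ in the support that is not hit in $[t_0,t_{r-1}]$. By the product property, $(x',y)$ is also in the support. This path follows $(x',y')$ up to level $t_{r-1}$, and follows $(x,y)$ from there on. It reaches a dead node at level $t_r$, so it is hit at a level in $(t_{r-1},t_r]$. Hence so is $(x,y)$.

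On an $(i,j)$-box, a node of level at most $i$ depends only on $x$, and a node of level at least $j$ depends only on $y$. It follows that $\pi|_{E_r}$ is admissible for $[t_{r-1},t_r]$, and (10) gives

$$\pi(E_r)\le S\qquad(1\le r\le4).$$

Admissibility is preserved by further restriction to a union of $(t_{r-1},t_r)$-boxes. Write $D=D_2$. The measures $\pi|_{E_1\cap D}$ and $\pi|_{E_4\setminus D}$ are likewise admissible for the first and last quarters.

*Step 2: the first half.* Let $\sigma_1=2S-\pi(D)$. Since $D\subseteq E_1\cup E_2$,

$$\pi(E_1\cap D)\ge S-\sigma_1,\qquad\pi(E_1\setminus D)\le\sigma_1. \tag{12}$$

Let $G$ be the union of all $(t,t_2)$-boxes $Q$, with $t_0\le t\le t_1$, for which $\pi(Q\cap D)>\frac{16}{17}\pi(Q)$. It is a union of $(t_1,t_2)$-boxes. Any two of the boxes $Q$ are nested or disjoint, so summing over the maximal ones gives

$$\pi(G\setminus D)\le\pi(D)/16. \tag{13}$$

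On a $(t,t_2)$-box, π is a product and membership in $D$ depends only on $y$. Fixing more digits of $x$ therefore leaves the conditional probability of $D$ unchanged. In particular, for $c\notin G$ and $t_0\le t\le t_1$,

$$\pi(N_t(c)\cap D)\le\tfrac{16}{17}m_c.$$

Put $S_0=F(n)\sum_{c\in P\setminus G}m_c$. Applying (10) to $\pi|_{E_1\cap D}$ gives $\pi(E_1\cap D)\le S-S_0/17$. By (12), $S_0\le17\sigma_1$.

If $c\in G$, all its nodes of levels in $[t_1,t_2]$ lie in $G$. Applying (10) to $\pi|_{E_2\setminus G}$ thus gives

$$\pi(E_2\setminus G)\le S_0\le17\sigma_1. \tag{14}$$

Let $v$ be the conditional probability of $D$ given the $(t_1,t_2)$-box. As just noted, this is also its conditional probability given the node of level $t_1$. Since $E_1$ is a union of such nodes, (12)–(14) yield

$$\begin{aligned}\mathbf E\,v(1-v)=\int_D(1-v)\,d\pi&\le\int_G(1-v)\,d\pi+\int_{E_1}(1-v)\,d\pi+\pi(E_2\setminus G)\\&=\pi(G\setminus D)+\pi(E_1\setminus D)+\pi(E_2\setminus G)\\&\le\pi(D)/16+18\sigma_1.\end{aligned}$$

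*Step 3: the second half.* Step 2 used only the admissibility statements, the inclusion $D\subseteq E_1\cup E_2$, and the fact that $D$ and $E_1$ are unions of nodes of levels $t_2$ and $t_1$. These facts remain true when we reverse the levels, exchange $x$ with $y$, and replace $D,E_1,E_2$ by $D^c,E_4,E_3$.

Let $u$ be the conditional probability of $D$ given the $(t_2,t_3)$-box, and let $\sigma_2=2S-\pi(D^c)$. We obtain

$$\mathbf E\,u(1-u)\le\pi(D^c)/16+18\sigma_2.$$

Note that $\sigma_1+\sigma_2=\sigma$.

*Step 4: the middle quarters.* Let $h$ be the conditional probability of $D$ given the $(t_1,t_3)$-box. On such a box, the indicator of $D$ is a function of two independent words, $(y_{t_1+1},\dots,y_{t_2})$ and $(x_{t_2+1},\dots,x_{t_3})$. By the Efron–Stein inequality [12], its variance is at most the sum of the two expected conditional variances. Hence

$$\mathbf E\,h(1-h)\le\mathbf E\,v(1-v)+\mathbf E\,u(1-u)\le\tfrac1{16}+18\sigma.$$

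Let $H$ be the union of the $(t_1,t_3)$-boxes with $h\ge1/2$. Then

$$\pi(D\,\triangle\,H)=\mathbf E\min(h,1-h)\le2\,\mathbf E\,h(1-h)\le\tfrac18+36\sigma.$$

When (10) is applied to $\pi|_{E_2\cap H}$, only paths $c\in H$ contribute. When it is applied to $\pi|_{E_3\setminus H}$, only paths $c\notin H$ contribute. The two masses therefore sum to at most $S$. Since $E_2\subseteq D$ and $E_3\subseteq D^c$,

$$1-2S\le\pi(E_2)+\pi(E_3)\le S+\tfrac18+36\sigma.$$

Substituting $S=(1+\sigma)/4$ gives $\sigma\ge1/294$. ∎

### Proof of Lemma 6

Set

$$\ell=\lceil(\log_2k)^{1/3}\rceil,\qquad d=8\ell^2,\qquad w=2^{d+4},\qquad q=2^\ell w.$$

Divide the $q$ digits into $2^\ell$ groups of $w$ consecutive values. Call a digit *extreme* if it lies in one of the first three or last three groups. Call a word *irregular* if some $d$ consecutive positions contain at least $d/2$ extreme digits. For large $k$, the fraction of irregular words is at most

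$$k\,2^d(6\cdot2^{-\ell})^{d/2}=k(24\cdot2^{-\ell})^{4\ell^2}\le k\,2^{-3\ell^3}\le k^{-2}.$$

Associate with each path two integers in $[0,2^k)$:

$$X(x)=\sum_jx_j2^{j-1}\bmod2^k,\qquad Y(y)=\sum_jy_j2^{k-j}\bmod2^k.$$

Suppose that $x_1,\dots,x_t$ are independent, each uniform on an even number of consecutive integers. Then $\sum_{j\le t}x_j2^{j-1}$ is uniform modulo $2^t$, by induction on $t$ using the parity of $x_t$. In particular, $(X,Y)$ is uniform for a uniformly random path.

*Step 1: resampling.* Suppose that $x_t$ is not extreme and that $A$ is an integer with $|X(x)-A|\le w2^{t-1}$. Obtain $x'$ from $x$ by resampling its first $t$ digits uniformly. We claim that

$$\Pr[X(x')\equiv A\bmod2^k]\ge2^{-\ell^2}2^{-t}/q. \tag{15}$$

With probability at least $2^{-\ell^2}$, each digit $x'_j$ with $\max(1,t-\ell)\le j<t$ lies in the same group as $x_j$. Given this event, $\Delta=\sum_{j<t}(x'_j-x_j)2^{j-1}$ is uniform modulo $2^{t-1}$, and

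$$|\Delta|\le w2^{t-1}+q2^{t-\ell-1}=2w\,2^{t-1}.$$

With conditional probability $2^{1-t}$, the number $x_t+(A-X(x)-\Delta)/2^{t-1}$ is an integer. It is within $3w$ of $x_t$, so it is then a valid digit. The digit $x'_t$ takes this value with probability $1/q$, in which case $X(x')\equiv A$. This proves (15).

Symmetrically, suppose that $y_{t+1}$ is not extreme and $|Y(y)-B|\le w2^{k-t-1}$. Resampling the last $k-t$ digits gives $Y\equiv B$ with probability at least $2^{-\ell^2}2^{t-k}/q$.

*Step 2: a fractional blocking set.* Take an optimal cover of Ω at tolerance $2^{-k}$. Multiply its centers by $2^k$ and round their coordinates to the nearest integers. Rounding at most doubles the distance to any integer. So for each path, some rounded center $(A,B)$ satisfies

$$|X-A||Y-B|\le2^{k+2}.$$

Let $s\in[0,k]$ be the least integer with $|X-A|\le2^s$. Then $|Y-B|\le2^{k-s+3}$. Choose $d$ consecutive levels in $[1,k-1]$, all within $d$ of $s$. Both distance conditions of Step 1 hold at each of these levels. If neither word is irregular, then at one such level $t$ neither $x_t$ nor $y_{t+1}$ is extreme.

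Let $\mu_{A,B}$ be the uniform distribution on paths with $(X,Y)\equiv(A,B)$ modulo $2^k$, and put $K=4^{\ell^2}q^2$. For a uniformly random path, a node has probability $q^{-k}$ and these congruences have probability $4^{-k}$. By Step 1, the node $N$ of level $t$ just found satisfies

$$\mu_{A,B}(N)\ge q^{-k}\cdot\frac{2^{-k}}K\cdot4^k.$$

Let μ be the sum of the measures $Kq^k2^{-k}\mu_{A,B}$ over the centers. For each irregular word, add unit mass on one path starting with it and on one path ending with it. Every path now contains a node of μ-mass at least one, which we call *heavy*. Moreover,

$$|\mu|\le q^k\big(K2^{-k}M(2^{-k})+2k^{-2}\big).$$

*Step 3: rounding to paths.* Say that one node precedes another if it has lower level and they lie on a common path. Paths can be spliced at a common node, so this is a partial order and every chain lies on a path.

The nodes of an antichain are disjoint sets of paths. An antichain of heavy nodes therefore has at most $|\mu|$ elements. By Dilworth's theorem [13], the heavy nodes can be covered by at most $|\mu|$ chains, and hence by at most $|\mu|$ paths. These paths form a blocking set. Since $K=2^{O(\ell^2)}$, the lemma follows. ∎

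### Proof of Theorem 2

Divide Ω into squares of side $h=\Theta(\varepsilon^{0.4})$, and consider one of them, $Q$. For $z,z_0\in Q$, the tangent plane at $z_0$ has residual

$$\lambda_1(z-z_0)\,\lambda_2(z-z_0)+O(h^3)$$

at $z$, where $\lambda_1\lambda_2$ is the quadratic Taylor term at the middle of $Q$. Its determinant is nonpositive, so $\lambda_1,\lambda_2$ can be chosen as real linear forms with uniformly bounded coefficients. For small ε, the error term is at most $\varepsilon/2$.

The map $\Lambda=(\lambda_1,\lambda_2)$ sends $Q$ onto a possibly degenerate parallelogram of diameter $O(h)$. It suffices to cover $\Lambda(Q)$ by crosses of tolerance $\varepsilon/2$ centered in $\Lambda(Q)$, and to take a preimage in $Q$ of each center.

Overlay a square grid of side $s=\varepsilon^{0.45}$. There are $O(h^2/s^2)$ grid squares inside $\Lambda(Q)$, each needing $M(\varepsilon^{0.1}/2)$ crosses. There are $O(h/s)$ other grid squares meeting $\Lambda(Q)$. Divide each of these into $O(s^2/\varepsilon)$ squares of side at most $\sqrt{\varepsilon/2}$, and choose a center in $\Lambda(Q)$ from each small square that meets it.

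Summing over $Q$,

$$\tau(f,\varepsilon)=O\big(\varepsilon^{-0.9}M(\varepsilon^{0.1}/2)+\varepsilon^{-0.95}\big).$$

The first assertion follows from (6), and the second from (3) and Lemma 3. ∎

### Proof of Proposition 7

Let $r=\lceil\log_2L\rceil$ and $m=\lfloor L/(2r)\rfloor$. Divide a square of side $s$ into $4^m$ equal cells, identified with the binary paths of length $m$. By (7), some $O(2^m/m)$ crosses of tolerance $\delta=s^22^{-m}$ cover at least half of the cells completely.

If $\delta\ge\varepsilon$, each such cross is covered by $O(\delta/\varepsilon)$ consistent subsystems, using planes parallel to its tangent plane. The cost for the square is $O(s^2/(m\varepsilon))$.

Start with Ω and repeat this in every remaining cell, for $r$ rounds. Since $2^{-2mr}\ge\varepsilon$, the condition $\delta\ge\varepsilon$ holds throughout. The remaining area is at least halved in each round, so the total cost is $O(1/(m\varepsilon))$. The cells left at the end have side at least $\sqrt\varepsilon$ and total area at most $1/L$. Covering them by squares of side $\sqrt\varepsilon$ takes $O(1/(L\varepsilon))$ more subsystems. ∎
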